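# A short proof of the symmetrisation adjunction in Markov categories

Claude

*Autonomous unpublished manuscript*

A model of geometric data should usually respect the symmetries of that data. If a group $G$ acts on the inputs $X$ and the outputs $Y$, this means asking that the model $f : X \to Y$ be *equivariant*:

$$f(g \cdot x) = g \cdot f(x). \tag{1}$$

When the outputs are random, the two sides should agree in distribution. *Symmetrisation* enforces (1) by modifying a model that has less symmetry, or none [Kab+23; Kim+23]. Cornish [Cor; Cor24] traced such procedures to a left adjoint of the functor that restricts actions along a homomorphism $\varphi : H \to G$.

The main theorem of [Cor] states that this adjoint exists in any Markov category with *orbit maps*, meaning deterministic orbit coequalisers that are preserved by the monoidal product. We give a short proof of this from the definitions. We do the same for its companion, which states that $\mathsf{TopStoch}$ has orbit maps. Our argument also settles the case of $\mathsf{Stoch}$, left open in [Cor]: there orbit maps can fail to exist, but the adjoint always exists.

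**Explicit induction vs. adjoint lifting** There are two established routes to adjoints of this kind. The first builds the induced object $G \times_H X$, as in equivariant topology [MC96], and verifies the unit and the transposition of morphisms one property at a time. The second applies the lifting theory for algebras of a monad [Lin69; Bor94, §4.5]. That theory cannot simply be quoted here, since only orbit coequalisers are available and only deterministic actions are allowed. One must identify a coequaliser of free algebras with an orbit coequaliser, lift it to algebras, and then check determinism.

We use the classical induced object, and we take from Linton the idea of passing through a free object. The simplification is in the verification. Both sides of the adjunction turn out to be the *same subset* of $\mathsf{C}(G \otimes X, Y)$, and they are matched by the single equation (6) below. No monads or string diagrams are needed, and there is nothing separate to check about a unit or counit. Our comparison is with these two routes, rather than line by line with the proofs in [Cor24], and we use no result from [Cor] or [Cor24].

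**Equivariance in Markov categories** Let $\mathsf{C}$ be a Markov category [CJ19; Fri20]. A morphism $f$ is *deterministic* if $\mathsf{copy} \circ f = (f \otimes f) \circ \mathsf{copy}$. Such morphisms form a cartesian monoidal category $\mathsf{C}_{\mathrm{det}}$ [Fri20, Remark 10.13], and groups, homomorphisms and actions are taken internal to it. The category $\mathsf{C}^G$ consists of objects with a $G$-action and all morphisms $f$ of $\mathsf{C}$ satisfying $f \circ \mathsf{act} = \mathsf{act} \circ (\mathrm{id}_G \otimes f)$. The functor $\mathsf{Res}_\varphi : \mathsf{C}^G \to \mathsf{C}^H$ lets $H$ act through $\varphi$.

We calculate with generalised elements. For morphisms with a common domain $T$, write

$$(a,b) = (a \otimes b) \circ \mathsf{copy}_T, \qquad f(a) = f \circ a, \qquad g \cdot a = \mathsf{act} \circ (g,a).$$

The variables $g, g', h, x, z$ range over deterministic morphisms from an arbitrary $T$. Since they may be taken to be the projections of a product, an identity in these variables amounts to an equality of morphisms. For example, (1) is exactly equivariance. The rules

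$$e \cdot a = a, \qquad g' \cdot (g \cdot a) = (g'g) \cdot a \tag{2}$$

hold *even when $a$ is not deterministic*, as they are the action axioms precomposed with $a$ and with $(g',g,a)$.

**Orbit maps** Let $Z$ be an $H$-object, and let $\mathsf{triv} : H \otimes Z \to Z$ be the projection. A morphism $k$ out of $Z$ is *invariant* if $k \circ \mathsf{act} = k \circ \mathsf{triv}$. An *orbit map* is a deterministic morphism $q : Z \to E$ that is a coequaliser of $\mathsf{act}$ and $\mathsf{triv}$ in $\mathsf{C}$, preserved by every functor $- \otimes A$. By symmetry of $\otimes$, this gives:

> **(O)** Every morphism $A \otimes Z \to Y$ that is invariant in its second argument factors uniquely through $\mathrm{id}_A \otimes q$. In particular, $\mathrm{id}_A \otimes q$ is epic, so equations may be checked on elements of the form $q(z)$.

Determinism of $q$ is implicit in [Cor] and explicit in the full paper [Cor24, §3.6]. We show at the end that the theorem is false without it.

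**Theoretical results** The main theorem needs orbit maps only for the group $H$.

**Theorem 1** ([Cor, Theorem 1]). *Let $\varphi : H \to G$ be a homomorphism of groups in a Markov category $\mathsf{C}$. If every $H$-object has an orbit map, then $\mathsf{Res}_\varphi$ has a left adjoint.*

*Proof.* Fix an $H$-object $X$. On $Z = G \otimes X$ there are commuting actions of $G$ and $H$:

$$g' \cdot (g,x) = (g'g,\, x), \qquad h * (g,x) = (g\varphi(h)^{-1},\, h \cdot x). \tag{3}$$

Let $q : Z \to E$ be an orbit map for $H$. Since the actions commute, $q(g \cdot z)$ is $H$-invariant in $z$. So (O) gives a morphism $\alpha : G \otimes E \to E$, also written with a dot, such that

$$g \cdot q(z) = q(g \cdot z). \tag{4}$$

By (O), this makes $E$ a $G$-object. Indeed, $e \cdot q(z) = q(z)$ and $g' \cdot (g \cdot q(z)) = q(g'g \cdot z) = (g'g) \cdot q(z)$. Also, because $q$ is deterministic, $\mathsf{copy} \circ \alpha$ and $(\alpha \otimes \alpha) \circ \mathsf{copy}$ both send $(g, q(z))$ to $(q(g \cdot z), q(g \cdot z))$.

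For a $G$-object $Y$, let $S(Y)$ be the set of morphisms $Z \to Y$ that are both $G$-equivariant and $H$-invariant. We claim that precomposition gives bijections

$$\mathsf{C}^G(E,Y) \xrightarrow{\;-\,\circ\, q\;} S(Y) \xrightarrow{\;-\,\circ\,(e \otimes \mathrm{id}_X)\;} \mathsf{C}^H(X, \mathsf{Res}_\varphi Y). \tag{5}$$

For the first, the $H$-invariant morphisms $Z \to Y$ are those of the form $\ell \circ q$, with $\ell$ unique. By (4), equivariance of $\ell \circ q$ reads $\ell(g \cdot q(z)) = g \cdot \ell(q(z))$. By (O), this is equivariance of $\ell$.

For the second, a $G$-equivariant $k : Z \to Y$ satisfies $k(g,x) = g \cdot f(x)$, where $f(x) = k(e,x)$. Conversely, by (2), this formula turns any $f : X \to Y$ into a $G$-equivariant $k$ with $k(e,x) = f(x)$. This $k$ is $H$-invariant exactly when

$$(g\varphi(h)^{-1}) \cdot f(h \cdot x) = g \cdot f(x). \tag{6}$$

Setting $g = \varphi(h)$ gives $f(h \cdot x) = \varphi(h) \cdot f(x)$, and acting on that equation by $g\varphi(h)^{-1}$ gives back (6). So $k$ is $H$-invariant if and only if $f$ is $H$-equivariant.

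Precomposition is natural in $Y$, so $E$ represents $\mathsf{C}^H(X, \mathsf{Res}_\varphi -)$. Representability for every $X$ is the existence of a left adjoint [Mac98, §IV.1], with $\mathsf{Ext}_\varphi X = E$. ∎

We next verify the hypothesis in $\mathsf{TopStoch}$, the Kleisli category of the probability monad of [FPR21]. Its objects are topological spaces, and $\otimes$ is their product. A morphism $k : X \to Y$ assigns to each point $x$ a $\tau$-smooth Borel probability measure $k(-|x)$, with $k(B|-)$ lower semicontinuous for each open $B$. Here $\tau$-smooth means continuous along directed unions of open sets, so any union of null open sets is null.

Following the construction of Moss and Perrone for measurable spaces [MP23, §3.2], we form a quotient by keeping the points and retaining only the invariant sets. We claim no novelty for this space, which we also recall from [Cor24]. The proof below handles the coequaliser and its preservation together, by considering maximal open rectangles. It allows actions that are not induced by functions.

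**Theorem 2** ([Cor, Theorem 2]). *For every group $G$ in $\mathsf{TopStoch}$, every $G$-object $X$ has an orbit map.*

*Proof.* Call an open set $U \subseteq X$ *invariant* if $\mathsf{act}(U|-) = \mathsf{triv}(U|-)$. Determinism, evaluated on $U \times U$, shows that $\mathsf{act}(U|-)$ takes only the values $0$ and $1$ for every open $U$. Together with $\tau$-smoothness, this shows that the invariant open sets form a topology. Let $Q$ be the set $X$ with this topology, and let $q : X \to Q$ be the deterministic kernel of the identity function. Then $q \circ \mathsf{act} = q \circ \mathsf{triv}$, as these agree on open sets.

Precomposing a kernel with $q \otimes \mathrm{id}_Y$ does not change its values. It therefore suffices to show, for every $Y$, that a morphism $k : X \otimes Y \to W$ invariant in its first argument is still a morphism on $Q \otimes Y$. Fix an open $B \subseteq W$ and a real number $r$, and put $u = k(B|-)$. We must show that $\{u > r\}$ is open in $Q \times Y$. Invariance says that, for all points $g, x, y$,

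$$u(x,y) = \int u(x',y)\, \mathsf{act}(dx'|g,x). \tag{7}$$

For open $V \subseteq Y$, let $U$ be the largest open subset of $X$ such that $u > r$ on $U \times V$. The union of these rectangles is $\{u > r\}$, so it is enough to show that each such $U$ is invariant.

For each point $g$, the set $U_g = \{x : \mathsf{act}(U|g,x) = 1\}$ is open, and (7) gives $u > r$ on $U_g \times V$. By maximality $U_g \subseteq U$, which says that

$$\mathsf{act}(U|-) \le \mathsf{triv}(U|-).$$

Now consider the morphism $s : G \otimes X \to G \otimes X$ given on generalised elements by $s(g,x) = (g^{-1}, g \cdot x)$. It satisfies $\mathsf{act} \circ s = \mathsf{triv}$ and $\mathsf{triv} \circ s = \mathsf{act}$. Integrating the inequality against $s$ therefore gives the reverse inequality. ∎

**Practical methodology** The formula used for symmetrisation in [Cor; Cor24] can be read off from the proof of Theorem 1. Let $X$ be a $G$-object, and suppose $p : G \to G/H$ is an orbit map for $h * g = g\varphi(h)^{-1}$. The deterministic isomorphism $(g,x) \mapsto (g, g \cdot x)$ turns the $H$-action (3) on $G \otimes \mathsf{Res}_\varphi X$ into this action on the first factor alone. Hence $q(g,x) = (p(g), g \cdot x)$ is an orbit map, and

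$$\mathsf{Ext}_\varphi \mathsf{Res}_\varphi X \cong G/H \otimes X,$$

with the diagonal action by (4). Under (5), an $H$-equivariant $f$ corresponds to the unique $\ell$ with

$$\ell(p(g), x) = g \cdot f(g^{-1} \cdot x).$$

This bijection requires only the one orbit map $p$ to exist.

**Application to measurable spaces** Whether the category $\mathsf{Stoch}$ of measurable spaces and Markov kernels has orbit maps is left open in [Cor; Cor24]. It does not. However, the proof of Theorem 1 used only the following properties of $q : Z \to E$:

- (a) $q$ is deterministic and $H$-invariant, and each $\mathrm{id}_A \otimes q$ is epic.
- (b) The morphism $(g,z) \mapsto q(g \cdot z)$ factors through $\mathrm{id}_G \otimes q$.
- (c) For every $G$-object $Y$, each member of $S(Y)$ factors through $q$.

These can always be arranged.

**Theorem 3.** *In $\mathsf{Stoch}$, the functor $\mathsf{Res}_\varphi$ has a left adjoint for every group homomorphism $\varphi$. However, the translation action of $\mathbb{Q}$ on $\mathbb{R}$, with their Borel $\sigma$-algebras, has no orbit map.*

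*Proof.* Take $Z$ as in (3). Let $E$ be the same set with the $\sigma$-algebra generated by all sets

$$M = \{z : k(B|z) > r\},$$

where $Y$ is a $G$-object, $k \in S(Y)$, $B \subseteq Y$ is measurable, and $r \in \mathbb{R}$. Let $q$ be the deterministic kernel of the identity function. Precomposing with $\mathrm{id}_A \otimes q$ does not change the values of a kernel, so $\mathrm{id}_A \otimes q$ is epic, and (c) holds by construction.

A deterministic kernel $d : A \to Z$ takes only the values $0$ and $1$. Thus the operation $d^{-1}N = \{a : d(N|a) = 1\}$ on measurable sets commutes with complements and countable unions. A bounded measurable function is almost surely constant under a zero-one measure, so for a generator $M$ we have

$$d^{-1}M = \{a : (k \circ d)(B|a) > r\}.$$

If $d$ is the $H$-action, this set is $H \times M$, since $k$ is invariant. If $d$ is the $G$-action, it is measurable in $G \otimes E$, since $k \circ d = \mathsf{act} \circ (\mathrm{id}_G \otimes k)$ and $k$ factors through $q$. Both conclusions pass from the generators to all measurable subsets of $E$. The first completes (a) and the second gives (b), so the adjoint exists.

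For the second claim we use the classical argument that the Vitali equivalence relation is not smooth. Let $Q$ be $\mathbb{R}$ with the $\sigma$-algebra of $\mathbb{Q}$-invariant Borel sets. A kernel out of $\mathbb{R}$ is invariant exactly when it is measurable on $Q$, so $\mathbb{R} \to Q$ is the coequaliser. The indicator of $D = \{(x,y) : x - y \in \mathbb{Q}\}$ is invariant in $x$. If $- \otimes \mathbb{R}$ preserved the coequaliser, then $D$ would be measurable in $Q \otimes \mathbb{R}$.

In that case $D$ would lie in the $\sigma$-algebra generated by countably many Borel rectangles $M_n \times B_n$ with $M_n$ invariant. Each $M_n$ is Lebesgue null or conull, by the Lebesgue density theorem. So there is a conull set whose points are not separated by any $M_n$. All points $x$ of this set have the same section $D_x = x + \mathbb{Q}$. The set is therefore countable, a contradiction. ∎

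**The role of determinism** We finally check that requiring $q$ to be deterministic loses nothing from Theorem 1.

The requirement is automatic when $\mathsf{C}$ is *positive*, meaning that $(\mathrm{id}, f) \circ p = (p, f \circ p)$ whenever $f \circ p$ is deterministic [Fri20, Definition 11.22]; compare [Cor24, Proposition A.1]. Indeed, if $q$ is a coequaliser of $\mathsf{act}$ and $\mathsf{triv}$, then $(q,q)$ is invariant and so equals $\delta \circ q$ for some $\delta$. Both marginals of $\delta$ are the identity, so positivity gives $(\mathrm{id}, \pi_2) \circ \delta = (\delta, \mathrm{id})$. Discarding the middle output gives $\delta = \mathsf{copy}$, so $q$ is deterministic.

In general the requirement cannot be dropped. Let $K = \mathbb{F}_2$. Take as objects the finite nonzero commutative unital $K$-algebras, but in dimension two allow only those isomorphic to $K[t]/(t^2)$. This class is closed under $\otimes_K$, since $2$ is prime. Let a morphism $A \to B$ be a unit-preserving linear map $B \to A$. With multiplication as copying, this is a Markov category whose deterministic morphisms are the algebra homomorphisms.

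Every parallel pair has a coequaliser: the equaliser of the linear maps contains $1$, and so has a unit-preserving linear isomorphism to some $K[t]/(t^n)$. These coequalisers are preserved by $\otimes_K$, which is exact.

Now take $H = \mathbb{Z}/3 \subset G = \mathbb{Z}/6$, represented by their algebras of $K$-valued functions. Their actions in this category are actions by algebra automorphisms. Suppose $E = \mathsf{Ext}_\varphi K$ exists. Let $Y = K \oplus K[G]$, with the regular representation $K[G]$ as an ideal of square zero. Then

$$E \;\cong\; \mathsf{C}^G(E,Y) \;\cong\; \mathsf{C}^H(K, \mathsf{Res}_\varphi Y) \;\cong\; K^{G/H}.$$

Since $G$ is abelian, its translations are automorphisms of $Y$ in $\mathsf{C}^G$, so naturality makes this a bijection of $G$-sets. Thus $E$ has four elements and a nontrivial automorphism. But the only object with four elements is $K[t]/(t^2)$, which has no nontrivial automorphism. Hence $\mathsf{Res}_\varphi$ has no left adjoint.
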